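\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\ms}[1]{\llbracket #1\rrbracket}
\newcommand{\up}{{\uparrow}}
\newcommand{\Up}{{\Uparrow}}
\newcommand{\mlam}{\lambda^{\Box}}
\newcommand{\pr}[2]{\langle #1,#2\rangle}
\newcommand{\rn}[1]{\textup{(#1)}}

\title{Derivation Lengths for Explicit Substitutions\\ and Meta-Substitutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how long the propagation of substitutions can take in Abel and Pientka's calculus of ordinary substitutions and meta-substitutions. We read its computational laws other than $\beta$ from left to right and apply them to untyped phrases in any order. We first show that every derivation terminates, even after abstraction over meta-variables is added. The maximal length of a derivation from a phrase of size at most $n$, with variable indices counted in unary, is $2^{2^{\Theta(n)}}$. Without the meta-level it is $2^{\Theta(n^2)}$, and this is also the derivational complexity of the $\sigma$-calculus of Abadi, Cardelli, Curien and L\'evy. Finally, we show that a derivation which also contains $b$ ordinary $\beta$-steps has length at most $2^{2^{O(n+b)}}$.

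\smallskip\noindent
Keywords: Explicit substitutions, Meta-variables, Termination, Derivational complexity
\end{abstract}

\section{Introduction}

Explicit substitutions let an implementation decide when each part of a substitution is carried out. Abel and Pientka~\cite{AP} extend this freedom to the meta-variables of contextual modal type theory~\cite{NPP}. Their calculus has two closures, $[\sigma]E$ for ordinary variables and $\ms\theta E$ for meta-variables, and a list of laws for moving and composing them. They present the laws as equations and then fix one lazy evaluation strategy. Does \emph{every} order of applying the substitution laws come to an end, and how much can a bad order cost?

The question is delicate already for ordinary substitutions, because of the rules
\[
[\sigma]\lambda E\;\to\;\lambda[[\up^1]\sigma,x_1]E
\qquad\qquad
[\sigma](\tau,E)\;\to\;([\sigma]\tau,[\sigma]E).
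\]
The first creates a new pair and a new closure around $\sigma$. The abstractions inside $\sigma$ can cross that closure and create further pairs, and by the second rule each pair copies whatever is applied to it. The meta-level adds two difficulties. A pending meta-substitution is copied to every leaf, including the leaves just created, and each copy can be rewritten before it is discarded. Moreover, if we allow abstraction over meta-variables, which \cite{AP} motivates but leaves out, then moving an ordinary substitution under such a binder creates a meta-closure. Each level then produces work for the other.

Termination of the one-level calculus $\sigma$~\cite{ACCL} goes back to Hardin and Laville's theorem on the system SUBST~\cite{HL}. Further proofs were given by Curien, Hardin and R\'ios~\cite{CHR} and by Zantema, using distribution elimination~\cite{Z94} and semantic labelling~\cite{Z95}. To our knowledge, no elementary bound on its derivational complexity~\cite{HoL}, the maximal length of a derivation as a function of the size of the first term, has been recorded. Polynomial bounds such as those of Accattoli and Dal Lago~\cite{ADL} concern particular strategies in other calculi. We know of no termination proof for the two-level laws.

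In this paper, we prove termination and give bounds with matching examples:
\[
\begin{array}{lcc}
 & \text{no $\beta$-steps} & \text{$b\ge1$ ordinary $\beta$-steps}\\[2pt]
\text{ordinary substitutions} & 2^{\Theta(n^2)} & \text{at most } 2^{n^2 2^{O(b)}}\\[2pt]
\text{both levels, with or without meta-abstraction} & 2^{2^{\Theta(n)}} & \text{at most } 2^{2^{O(n+b)}}
\end{array}
\]
We first bound the number of closures that a single binder can ever cross. We then write this number on each binder as a budget, after which a numerical cost decreases at every step. Finally, we give the lower bounds and account for $\beta$-steps. Since even typed $\lambda\sigma$-terms can have infinite derivations~\cite{M}, the number of these steps has to be a parameter.

The proof builds on known ideas. On the ordinary fragment, our binder count $d$ is essentially the measure that Zantema uses for labelling~\cite{Z95}. Letting the weight of a symbol depend on its position is the idea of Hofbauer's context-dependent interpretations~\cite{Ho}, and tracking a cost together with an auxiliary size is the idea of tuple interpretations~\cite{KV}. The proofs below do not depend on any of these results.

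\section{The Calculus: Syntax and Reduction}

\subsection{Syntax}

We use the raw syntax of \cite{AP}, extended by an abstraction $\mlam$ over a meta-variable.
\[
\begin{array}{llcl}
\text{Expressions} & E,F & ::= & c \mid x_n \mid X_n \mid \lambda E \mid \mlam E \mid \pr EF \mid [\sigma]E \mid \ms\theta E \qquad (n\ge1)\\
\text{Substitutions} & \sigma,\tau & ::= & \up^n \mid (\sigma,E) \mid [\sigma]\tau \mid \ms\theta\sigma \qquad (n\ge0)\\
\text{Meta-substitutions} & \theta,\eta & ::= & \Up^n \mid (\theta,E) \mid \ms\theta\eta \qquad (n\ge0)
\end{array}
\]
Here $c$ is a constant or a sort, and $\pr EF$ stands for any binary former that binds nothing. Application is one such former, and application to a contextual object is another. We read $\Pi A.F$ as $\pr A{\lambda F}$ for a third one, which at most doubles the size.

A \emph{phrase} $u,v$ belongs to any of the three categories. A \emph{pair} is a phrase $\pr EF$, $(\sigma,E)$ or $(\theta,E)$, and we write $\pr uv$ for any of them. The \emph{binders} are $\lambda$ and $\mlam$. In $[\sigma]u$ and $\ms\theta u$ we call $u$ the \emph{body}. The size $|u|$ is the number of nodes, except that $x_n$ and $X_n$ count $n$. A phrase is \emph{ordinary} if it contains no $X_n$, no $\mlam$ and no meta-substitution.

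\subsection{Reduction}

We abbreviate the two liftings by $\sigma^+=([\up^1]\sigma,x_1)$ and $\theta^+=(\ms{\Up^1}\theta,X_1)$. The following rules apply at any position, to all instances allowed by the grammar.
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
\rn{pair} & [\sigma]\pr uv\to\pr{[\sigma]u}{[\sigma]v} & \ms\theta\pr uv\to\pr{\ms\theta u}{\ms\theta v}\\
\rn{lam} & [\sigma]\lambda E\to\lambda[\sigma^+]E & \ms\theta\lambda E\to\lambda\ms\theta E\\
\rn{mlam} & [\sigma]\mlam E\to\mlam[\ms{\Up^1}\sigma]E & \ms\theta\mlam E\to\mlam\ms{\theta^+}E\\
\rn{comp} & [\sigma][\tau]u\to[[\sigma]\tau]u & \ms\theta\ms\eta u\to\ms{\ms\theta\eta}u\\
\rn{dist} & & \ms\theta[\sigma]u\to[\ms\theta\sigma]\ms\theta u\\[4pt]
\rn{look} & [\sigma,E]x_1\to E & \ms{\theta,E}X_1\to E\\
\rn{pop} & [\sigma,E]\up^{n+1}\to[\sigma]\up^n & \ms{\theta,E}\Up^{n+1}\to\ms\theta\Up^n\\
\rn{id} & [\sigma]\up^0\to\sigma & \ms\theta\Up^0\to\theta\\
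\rn{add} & [\up^n]\up^m\to\up^{n+m} & \ms{\Up^n}\Up^m\to\Up^{n+m}\\
\rn{idx} & x_{n+1}\to[\up^1]x_n & X_{n+1}\to\ms{\Up^1}X_n\\
\rn{drop} & [\sigma]u\to u & \ms\theta u\to u
\end{array}
\]

The rules \rn{drop} are not sound in general. They collect all laws that discard a substitution, such as $[\up^0]E\equiv E$, $[\sigma]c\equiv c$ and $\ms\theta x_n\equiv x_n$. Allowing all their instances only strengthens the upper bounds, and our lower bounds use only laws of \cite{AP}.

Every computational law of \cite[Figs.~2 and~3]{AP} other than $\beta$, read from left to right, is one step of this system, except that the laws for $\Pi$ take two. An ordinary substitution should not enter a contextual argument; this is \rn{pair} followed by \rn{drop}. We do not include the extensionality laws.

Likewise, every step of the $\sigma$-calculus~\cite{ACCL} is one or two steps between ordinary phrases. Its $a[s]$, $a\cdot s$, $s\circ t$, $\mathit{id}$ and $\up$ are our $[s]a$, $(s,a)$, $[t]s$, $\up^0$ and $\up^1$. Upper bounds for our system therefore hold for both calculi.

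\section{Binders and Crossings}

No rule creates a binder. Each binder in a reduct descends from exactly one binder of the preceding phrase: it lies outside the redex, or in a copy of a schematic part of the rule, or it is the binder displayed in \rn{lam} or \rn{mlam}. A \emph{thread} in a derivation is a sequence of binder occurrences, starting in the first phrase, each descending from the one before.

We say that the displayed binder \emph{crosses} a closure in the ordinary rule \rn{lam} and in both rules \rn{mlam}. These are the rules that enlarge a substitution. The step $\ms\theta\lambda E\to\lambda\ms\theta E$ does not count as a crossing. In this section, we bound the number of crossings along a thread.

\subsection{Heights}

We define two functions $d(u;y)$ and $h(u;y)$ of a phrase and a parameter $y\in\mathbb N$. Intuitively, $d$ bounds the number of nested binders that $u$ can produce if each meta-variable can produce $y$. We omit the parameter when it is $y$.
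\[
\begin{array}{l@{\qquad}l@{\qquad}l}
u & d(u;y) & h(u;y)\\\hline
c,\ \up^n & 0 & 0\\
x_n & 0 & n-1\\
X_n,\ \Up^n & y & 0\\
\lambda E,\ \mlam E & 1+dE & 1+hE\\
(\sigma,E) & \max(d\sigma,dE) & \max(h\sigma,\,hE,\,2\,dE)\\
\text{other pairs }\pr uv & \max(du,dv) & \max(hu,hv)\\
{[\sigma]u} & du+d\sigma & \max(1+hu,\ 2\,du+h\sigma)\\
\ms\theta u & d(u;d\theta) & h(u;d\theta)+h\theta
\end{array}
\]

\begin{lemma}[Basic properties]\label{lem:basic}\mbox{}
\begin{enumerate}
\item $d$ and $h$ are monotone in $y$, and $d(\theta;y)\ge y$ for every meta-substitution $\theta$.
\item $h\sigma\ge2\,d\sigma$ for every substitution $\sigma$.
\item $d\sigma^+=d\sigma$ and $h\sigma^+=1+h\sigma$. The phrases $\theta^+$ and $\ms{\Up^1}\sigma$ have the same $d$ and $h$ as $\theta$ and $\sigma$, respectively.
\item $d(u;y)+1\le2^{|u|}(y+1)$ and $h(u;y)\le4^{|u|}(y+1)$. If $u$ is ordinary, then $du\le|u|$ and $hu\le2|u|$.
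\end{enumerate}
\end{lemma}
\begin{proof}
Parts 1, 2 and 4 are structural inductions. In part 4, the case $\ms\theta u$ is
\[
d(u;d\theta)+1\le2^{|u|}2^{|\theta|}(y+1),\qquad
h(u;d\theta)+h\theta\le(4^{|u|}2^{|\theta|}+4^{|\theta|})(y+1).
\]
For part 3, we have $h\sigma^+=\max(1+h\sigma,2\,d\sigma)=1+h\sigma$ by part 2, and $d\theta^+=\max(d\theta,y)=d\theta$ by part 1. The other equations are immediate.
\end{proof}

The definition of $h$ can also be read from the top down. Given a parameter at the root, every position receives a parameter. The body of a closure $\ms\theta u$ with parameter $y$ receives $d(\theta;y)$, and every other child inherits the parameter of its parent. Below a node with parameter $y$, the edges have the following weights.
\[
\begin{array}{ll@{\qquad\qquad}ll}
\text{pair to a component} & 0 & \text{binder to its child} & 1\\
{[\sigma]u}\text{ to }u & 1 & {[\sigma]u}\text{ to }\sigma & 2\,d(u;y)\\
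\ms\theta u\text{ to }u & 0 & \ms\theta u\text{ to }\theta & h(u;d(\theta;y))
\end{array}
\]
The \emph{height} of a position is the total weight of the path to it. Then $h(u;y)$ is the maximum, over all positions, of the height plus a surcharge. The surcharge is $n-1$ at $x_n$, it is $2\,dE$ at $(\sigma,E)$, and it is zero elsewhere.

A height counts the binders and ordinary closures above a position, and it also anticipates future ones. Each binder of $u$ that crosses $[\sigma]$ may put itself and one shift above $\sigma$, which explains the weight $2\,du$. A meta-substitution may travel to any position of its body, which explains the last weight.

\subsection{Properties}

\begin{lemma}[Heights do not increase]\label{lem:height}
Let $u\to u'$ and fix the parameter $y$ at the root. Then $d(u';y)\le d(u;y)$ and $h(u';y)\le h(u;y)$. The height of a binder in $u'$ is at most that of the binder it descends from, and it is strictly smaller if the binder crosses an ordinary closure in this step.
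\end{lemma}
\begin{proof}
We first consider a step $l\to r$ at the root. By Lemma~\ref{lem:basic}, we have $dl=dr$ for the rules from \rn{pair} to \rn{dist}, and $dl\ge dr$ for the others.

For the first group of rules, each schematic part has the same parameter on both sides. Its heights are as follows, where a prime denotes evaluation at $d(\theta;y)$ and $g=h(u;d'\eta)$.
\[
\begin{array}{l@{\qquad}l@{\qquad}l@{\qquad}l}
l & \text{part} & \text{height in }l & \text{height in }r\\\hline
{[\sigma]\pr uv} & u,v & 1 & 1\\
 & \sigma & 2\max(du,dv) & 2\,du\text{ and }2\,dv\\\hline
{[\sigma]\lambda E},\ [\sigma]\mlam E & \text{binder} & 1 & 0\\
 & E & 2 & 2\\
 & \sigma & 2\,dE+2 & 2\,dE+2,\text{ resp. }2\,dE+1\\\hline
{[\sigma][\tau]u} & u & 2 & 1\\
 & \tau & 1+2\,du & 1+2\,du\\
 & \sigma & 2\,du+2\,d\tau & 2\,du+2\,d\tau\\\hline
\ms\theta\pr uv & u,v & 0 & 0\\
 & \theta & h'\pr uv & h'u\text{ and }h'v\\\hline
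\ms\theta\lambda E,\ \ms\theta\mlam E & \text{binder};\ E & 0;\ 1 & 0;\ 1\\
 & \theta & 1+h'E & 1+h'E\\\hline
\ms\theta\ms\eta u & u;\ \eta;\ \theta & 0;\ g;\ g+h'\eta & 0;\ g;\ g+h'\eta\\\hline
\ms\theta[\sigma]u & u;\ \sigma & 1;\ 2\,d'u & 1;\ 2\,d'u\\
 & \theta & \max(1+h'u,\,2\,d'u+h'\sigma) & 1+h'u\text{ and }2\,d'u+h'\sigma
\end{array}
\]
In the remaining rules, a schematic part that survives has height $0$ and parameter $y$ in $r$, and parameter at least $y$ in $l$. All weights are monotone in the parameter. Hence no position inside a schematic part gains height or surcharge, and the claims on binders follow.

To obtain $hr\le hl$, it remains to inspect the nodes displayed in $r$ that have a surcharge or have no schematic part below them.
\begin{itemize}
\item The nodes introduced by $\sigma^+$, $\theta^+$ and $\ms{\Up^1}\sigma$ contribute no more than the enclosed $\sigma$ or $\theta$, by Lemma~\ref{lem:basic}(3).
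\item The pair $([\sigma]\tau,[\sigma]E)$ has surcharge $2\,dE+2\,d\sigma\le2\,dE+h\sigma\le hl$, by Lemma~\ref{lem:basic}(2).
\item The pair $(\ms\theta\tau,\ms\theta E)$ has the same height and surcharge as the pair in $l$.
\item The leaf in \rn{pop} keeps its height, \rn{add} has $hr=0$, and \rn{idx} has $hl=hr$.
\end{itemize}

Now let the step occur in a context. The defining clauses are monotone, so $d$ and $h$ do not increase on any phrase containing the redex, at any parameter. Consequently no parameter and no edge weight outside the redex increases. Together with the root case, this proves the lemma.
\end{proof}

From now on, the parameter at the root is $0$.

\begin{lemma}[Bounded crossing]\label{lem:cross}
Let $H\ge h(u;0)$. In a derivation from $u$, every thread crosses at most $H$ ordinary closures and at most $|u|+H$ meta-closures.
\end{lemma}
\begin{proof}
All heights lie between $0$ and $H$, so the first bound follows from Lemma~\ref{lem:height}.

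For the second, consider a binder occurrence. Let $q$ be the number of meta-closures whose body contains it, and let $a$ be the number of binders $\mlam$ strictly above it. No rule decreases $a$ along a thread. The number $q$ increases only for a binder inside the $\sigma$ or $\theta$ of a step \rn{mlam}, and then both $q$ and $a$ increase by one. In particular, \rn{comp} and \rn{dist} do not move $\theta$ into the body of a meta-closure.

Thus $q-a$ never increases along a thread. It decreases when the binder crosses a meta-closure. Initially $q-a\le|u|$, and at all times $q-a\ge-H$, because $a$ is at most the height.
\end{proof}

\section{Termination and Upper Bounds}

We now label every binder with a natural number. Labels are copied with their binders. A crossing requires a positive label and decreases it by one, and the other rules leave labels alone. By Lemma~\ref{lem:cross}, every derivation from $u$ becomes a labelled derivation if all binders of $u$ receive the label $2\,h(u;0)+|u|$. For ordinary $u$, the label $h(u;0)$ suffices. Larger labels will of course also do.

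\subsection{Width and cost}

For a labelled phrase and an integer $w\ge1$, we define a \emph{width} $W(u;w)$ and two \emph{costs} $T^i(u;w)$, $i\in\{0,1\}$. The width estimates how often $u$ can copy an ordinary substitution applied to it, if a meta-variable can copy it $w$ times. We omit the parameter when it is $w$.
\[
\begin{array}{l@{\qquad}l@{\qquad}l}
u & W(u;w) & T^i(u;w)\\\hline
c,\ \up^n & 1 & 1\\
x_n & 1 & 5^{n-1}\\
X_n & w & 5^{n-1}w^i\\
\Up^n & w & 1\\
\lambda_kE,\ \mlam_kE & 6^k\,WE & 6^k(T^iE+1)\\
(\theta,E) & \max(W\theta,WE) & T^0\theta+T^0E+1\\
\text{other pairs }\pr uv & Wu+Wv+1 & T^iu+T^iv+1\\
{[\sigma]u} & Wu\cdot W\sigma & 2\,T^1u+Wu\cdot T^1\sigma+1\\
\ms\theta u & W(u;W\theta) & T^i(u;W\theta)\cdot(T^0\theta+1)
\end{array}
\]
We need two costs because the two liftings make opposite demands. Inside an ordinary closure, a meta-variable has to pay for the $w$ copies that its instance may make of the new shift in $\sigma^+$. The new entry $X_1$ of $\theta^+$, on the other hand, has to have constant cost.

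\begin{lemma}[Comparing width and cost]\label{lem:wt}\mbox{}
\begin{enumerate}
\item All values are positive integers and are monotone in $w$. We have $T^0u\le T^1u$, with equality for ordinary closures and for meta-substitutions.
\item $W(\theta;w)\ge w$ for every meta-substitution $\theta$.
\item $Wu\le T^1u$ for every expression or substitution $u$.
\item $T^1E\le WE\cdot T^0E$ for every expression $E$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each by structural induction, for all $w$ at once. In part 3, the case $[\sigma]u$ uses $Wu\cdot W\sigma\le Wu\cdot T^1\sigma$. In part 4, the case $X_n$ is an equality and the case $[\sigma]E$ follows from part 1. In both parts, the case $\ms\theta u$ is the hypothesis for $u$ at $W\theta$.
\end{proof}

\begin{lemma}[Cost decreases]\label{lem:dec}
If $u\to u'$ is a labelled step, then $W(u';w)\le W(u;w)$ and $T^i(u';w)<T^i(u;w)$ for all $w$ and both $i$.
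\end{lemma}
\begin{proof}
The clauses are monotone, and each cost of a phrase is strictly increasing in one of the costs of each immediate subphrase. It therefore suffices to consider a step $l\to r$ at the root.

For \rn{idx}, the widths agree. The costs decrease since $5^n>2\cdot5^{n-1}+2$ and $5^nw^i>2\cdot5^{n-1}w^i$.

\smallskip
\emph{Case: $l$ is an ordinary closure.} Since $T^0l=T^1l$ and $T^0r\le T^1r$, we only need to treat $T=T^1$.
\begin{itemize}
\item \rn{pair}. We have $Wl-Wr=W\sigma-1\ge0$ and $Tl-Tr=T\sigma>0$.
\item \rn{comp}. The widths agree, and $Tl-Tr=2\,Tu+2-Wu>0$ by Lemma~\ref{lem:wt}(3).
\item \rn{lam} and \rn{mlam}, with label $k+1$. The new substitution $\sigma'$ is $\sigma^+$ or $\ms{\Up^1}\sigma$. Its width is $W\sigma+2$ or $W\sigma$, and its cost is $2\,T\sigma+W\sigma+3$ or $2\,T\sigma$. Hence $W\sigma'\le6\,W\sigma$ and $T\sigma'\le6\,T\sigma$. This gives $Wr\le Wl$ and
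\[
Tr\le6^k(2\,TE+6\,WE\cdot T\sigma+2)<6^{k+1}(2\,TE+2+WE\cdot T\sigma)+1=Tl.
\]
\item \rn{look}, \rn{id} and \rn{drop}. Here $r$ is a subphrase of $l$, reached through the closure and at most one pair. The clauses for these nodes do not decrease the width and strictly increase the cost.
\item \rn{pop} replaces $(\sigma,E)$ by $\sigma$, which has smaller width and cost. In \rn{add}, the width is $1$ and the cost drops from $4$ to $1$.
\end{itemize}

\emph{Case: $l$ is a meta-closure $\ms\theta u$.} Let $w'=W\theta\ge w$ and $t=T^0\theta+1\ge2$. The parts of $u$ are evaluated at $w'$.
\begin{itemize}
\item \rn{pair}, \rn{lam} and \rn{dist}. The widths agree, and the costs have the form $T^il=t(A+a)$ and $T^ir=tA+a$. Here $a=6^k$ for \rn{lam} with label $k$, and $a=1$ otherwise.
\item \rn{comp}, with $u=\ms\eta v$. The widths agree. With $A=T^i(v;W(\eta;w'))$ and $s=T^0(\eta;w')$, we have $T^il=A(s+1)t>A(st+1)=T^ir$.
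\item \rn{mlam}, with label $k+1$. We have $W\theta^+=\max(w',w)=w'$, so $Wr\le Wl$. Also $T^0\theta^++1=2\,T^0\theta+3\le3t$. With $A=T^i(E;w')$, we get $T^ir\le6^k(3tA+1)<6^{k+1}(A+1)t=T^il$.
\item \rn{look}, with $\theta=(\eta,E)$. We have $Wl=w'\ge WE$ and $T^0l=t>T^0E$. By Lemma~\ref{lem:wt}(4), $T^1l=w't>WE\cdot T^0E\ge T^1E$.
\item \rn{pop}, \rn{id} and \rn{add}. Here $Wl=w'$ and $T^il=T^0\theta+1$, whereas $Wr\le w'$ and $T^ir\le T^0\theta$.
\item \rn{drop}. This follows from monotonicity, $w'\ge w$ and $t\ge2$.\qedhere
\end{itemize}
\end{proof}

\begin{lemma}[Initial cost]\label{lem:init}
Let all labels in $u$ be at most $K$, where $K\ge1$, and put $B=6^K$. Then $T^i(u;1)\le B^{4^{|u|}}$. If $u$ is ordinary, then $T^i(u;1)\le(2B)^{|u|}$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:wt}, we have
\[
T^1\pr uv\le3\,T^1u\cdot T^1v,\qquad
T^1([\sigma]u)\le4\,T^1u\cdot T^1\sigma,
\]
and a binder multiplies $T^1$ by at most $2B$. This proves the ordinary case by induction.

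In general, put $Z=Bw\ge6$. We show by induction that $B\cdot W(u;w)\le Z^{2^{|u|}}$ and $T^1(u;w)\le Z^{4^{|u|}}$. The leaves are immediate. At a binder, $B\cdot W$ is at most squared. At a pair or an ordinary closure, it is at most the product of its values on the two parts. The inequalities above give the bound on $T^1$ in these cases. Finally,
\[
B\cdot W(\ms\theta u)\le(B\cdot W\theta)^{2^{|u|}}\le Z^{2^{|\theta|+|u|}},\qquad
T^1(\ms\theta u)\le Z^{2^{|\theta|}4^{|u|}}\cdot Z^{4^{|\theta|}+1}\le Z^{4^{|\theta|+|u|+1}}.\qedhere
\]
\end{proof}

\subsection{The bounds}

\begin{theorem}[Termination]\label{thm:upper}
Every derivation from a phrase of size $n$ has at most $6^{3\cdot16^n}$ steps. If the phrase is ordinary, the derivation has at most $2^n\cdot36^{n^2}$ steps.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:basic}(4) and~\ref{lem:cross}, we can label the derivation starting with $K=3\cdot4^n$ on all binders, or with $K=2n$ in the ordinary case. By Lemma~\ref{lem:dec}, its length is at most the cost $T^0(u;1)$ of its first phrase. Lemma~\ref{lem:init} bounds this cost.
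\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section, we use only laws of \cite{AP}. For a list $L=\sigma_1,\dots,\sigma_m$ of substitutions, let $u\{L\}=[\sigma_m]\cdots[\sigma_1]u$, and let $L^+$ be the list of their liftings. Repeated use of \rn{comp}, \rn{pair} and \rn{lam}, always on the innermost closures of the list, gives
\[
u\{\sigma,L\}\to^*[\sigma\{L\}]u,\qquad
(\tau,E)\{L\}\to^*(\tau\{L\},E\{L\}),\qquad
(\lambda E)\{L\}\to^*\lambda(E\{L^+\}).
\]
The members of $L$ remain separate closures throughout. The first two reductions yield:
\begin{equation}\label{eq:split}
u\{(\tau,E),L\}\text{ reduces to a phrase with disjoint subphrases }\tau\{L\}\text{ and }E\{L\}.
\end{equation}

The quadratic exponent in Theorem~\ref{thm:upper} allows each of $n$ binders to cross $n$ closures, with every crossing doubling the work. A constant fraction of these doublings can be realized, by letting each binder cross the shifts that the earlier binders have left behind.

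\begin{theorem}[Lower bound, ordinary substitutions]\label{thm:low1}
Let $s=(\up^0,\lambda x_1)$ and $m\ge2$. The expression $[s]\cdots[s]x_1$ with $m$ closures has size $5m+1$ and a derivation of length at least $2^{(m-1)(m-2)/2}$. This derivation uses only the rules Abs, Clos, Ass and Map of the $\sigma$-calculus.
\end{theorem}
\begin{proof}
These four rules are the ordinary rules \rn{lam} and \rn{comp}, and \rn{pair} on substitutions. Let $f(L)$ be the minimum, over all ordinary phrases $u$, of the length of the longest derivation from $u\{L\}$ by these rules. By \eqref{eq:split},
\begin{equation}\label{eq:double}
f(\sigma,L)\ge2f(L)\quad\text{whenever $\sigma$ is a pair.}
\end{equation}

Put $s_0=s$ and $s_{j+1}=s_j^+$, and let $U_j$ be the list of $j$ copies of $\up^1$. The phrase $u\{s_j,L\}$ reduces to one containing $s_j\{L\}$. For $j\ge1$, the first component of $s_j$ is $[\up^1]s_{j-1}$, so $s_j\{L\}$ reduces to a phrase containing $s_{j-1}\{\up^1,L\}$. Iterating, we reach $s_0\{U_j,L\}$, then $(\lambda x_1)\{U_j,L\}$, and then $x_1\{U_j^+,L^+\}$. All $j$ members of $U_j^+$ are pairs, so \eqref{eq:double} gives
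\[
f(s_j,L)\ge2^jf(L^+).
\]

We apply this for $j=0,\dots,m-2$, starting from $m$ copies of $s_0$. Each application removes one member of the list and lifts the others. We obtain the lower bound $2^{0+1+\dots+(m-2)}f(s_{m-1})$. Finally, $f(s_{m-1})\ge1$, since $s_{m-1}$ contains the redex $[\up^1]s_{m-2}$.
\end{proof}

The same expression reaches its normal form $\lambda x_1$ in $2m-1$ steps if variables are looked up at once. The blow-up is thus entirely due to the order of the steps.

For the meta-level, a simpler squaring argument suffices. We say that $E$ \emph{spreads} $k$ if, for every list $L$, the expression $E\{L\}$ reduces without $\beta$ to a phrase with $k$ disjoint subphrases of the form $v\{L\}$. Every expression spreads $1$. If $E$ spreads $k$, then $[\up^0]E$ has a derivation of length at least $k$, because each $[\up^0]v$ is a redex.

\begin{lemma}[Squaring]\label{lem:square}
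If $E$ spreads $k$, then $E\{L_0,(\tau,E)\}$ spreads $k(k+1)$, for all $L_0$ and $\tau$.
\end{lemma}
\begin{proof}
From $E\{L_0,(\tau,E),L\}$ we obtain $k$ disjoint subphrases $v\{L_0,(\tau,E),L\}$. By \eqref{eq:split}, each of them yields $\tau\{L\}$ and $E\{L\}$. The latter yields $k$ subphrases of the required form.
\end{proof}

After $m\ge1$ applications of this construction, we have an expression that spreads $2^{2^{m-1}}$.

\begin{theorem}[Lower bound, meta-substitutions]\label{thm:low2}
For every $m\ge1$, there is an expression of size $8m+3$ without binders that has a derivation of length at least $2^{2^{m-1}}$ by the laws of \cite{AP}.
\end{theorem}
\begin{proof}
Let $D(E)=[\up^1,E]E$ and $\theta=(\Up^1,D(X_1))$. Pushing $\theta$ to the leaves gives $\ms\theta D^j(X_1)\to^*D^{j+1}(X_1)$. Hence $[\up^0]\ms\theta\cdots\ms\theta X_1$, with $m$ meta-closures, reduces to $[\up^0]D^m(X_1)$. Now apply Lemma~\ref{lem:square}.
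\end{proof}

By Theorems~\ref{thm:upper}, \ref{thm:low1} and~\ref{thm:low2}, the derivational complexity is $2^{\Theta(n^2)}$ for the $\sigma$-calculus and for the ordinary laws of \cite{AP}. For the two-level laws it is $2^{2^{\Theta(n)}}$, with or without $\mlam$.

\section{Derivations with $\beta$-Steps}

We now add the rule $(\lambda M)\,N\to[\up^0,N]M$, for any label on the $\lambda$. Restarting Theorem~\ref{thm:upper} after each such step would give a tower of exponentials. We avoid this by showing that a $\beta$-step has a limited effect on height and cost.

\begin{lemma}[Effect of a $\beta$-step]\label{lem:beta}
If $u\to u'$ is a $\beta$-step, then $h(u';0)\le6\,h(u;0)$ and $T^0(u';1)\le T^0(u;1)^4$.
\end{lemma}
\begin{proof}
We evaluate each subphrase at the parameters $y$ and $w$ that it receives from the root, where they are $0$ and $1$. The step does not change the parameters of the subphrases that contain the redex. Let $l$ be the redex, $r$ its contractum, $\delta=dl$ and $\omega=Wl$.

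We first bound $\delta$ and $\omega$. For every phrase $v$,
\begin{equation}\label{eq:aux}
d(v;y)\le h(v;y)+y\qquad\text{and}\qquad W(v;w)\le w\cdot T^0(v;w).
\end{equation}
This is a structural induction. For ordinary closures, it uses Lemmas~\ref{lem:basic}(2) and~\ref{lem:wt}(3). For $\ms\theta v$, we apply the hypothesis first to $v$ and then to $\theta$. Moreover, the quantities $h+y$ and $w\cdot T^0$ do not increase from a node to its children. For the body of a meta-closure, this follows from \eqref{eq:aux} for $\theta$, and for the other children it is immediate. Hence $\delta\le h(u;0)$ and $\omega\le T^0(u;1)$.

At the redex, we have $dr=dM+dN\le2\delta$ and
\[
hr=\max(1+hM,\ 2\,dM+hN,\ 2\,dM+2\,dN)\le hl+4\delta.
\]
Also $Wr=WM\,(WN+2)\le\omega^2$, and by Lemma~\ref{lem:wt},
\[
T^ir=2\,T^1M+WM\,(T^1N+2)+1\le(T^1M+T^1N+2)^2\le(T^1l)^2\le\omega^2(T^il)^2.
\]

Now let $v$ be a subphrase containing the redex, and $v'$ its reduct. We claim that
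\[
dv'\le2\,dv,\qquad hv'\le2\,hv+4\delta,\qquad Wv'\le(Wv)^2,\qquad T^iv'\le\omega^2(T^iv)^2.
\]
The functions $d$ and $h$ are built from the parameter and natural numbers by sums and maxima, so doubling their inputs at most doubles their values. The functions $W$ and $T^i$ are built from the parameter and positive integers by sums, products and maxima, so squaring their inputs at most squares their values. Only one child of $v$ contains the redex. Its value of $h$ occurs at most once in any sum defining $hv$, and its cost occurs linearly in $T^iv$. The claim follows by induction on the context. For $v=u$, it gives the lemma.
\end{proof}

\begin{theorem}[Length in terms of $\beta$-steps]\label{thm:beta}
Let $b\ge1$.
\begin{enumerate}
\item A derivation with $b$ $\beta$-steps from a phrase of size $n$ has length at most $2^{2^{O(n+b)}}$. If the phrase is ordinary, the length is at most $2^{n^22^{O(b)}}$.
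\item Some ordinary expression of size $O(b)$ has a derivation by the laws of \cite{AP} with $b$ $\beta$-steps and length at least $2^{2^{b-1}}$.
\end{enumerate}
\end{theorem}
\begin{proof}
For part 1, Lemmas~\ref{lem:height} and~\ref{lem:beta} show that $h$ never exceeds $H=6^b4^n$. In each of the $b+1$ segments without $\beta$, a thread crosses at most $H$ ordinary closures. A $\beta$-step does not change the numbers $q$ and $a$ in the proof of Lemma~\ref{lem:cross}, so a thread crosses at most $n+H$ meta-closures in all. We can therefore label the derivation with $K=(b+2)H+n$.

The initial cost is at most $T=6^{K4^n}$. By Lemmas~\ref{lem:dec} and~\ref{lem:beta}, the cost never exceeds $T^{4^b}$, and it decreases at every step other than $\beta$. The length is thus at most $b+(b+1)T^{4^b}$. In the ordinary case, the same argument applies with $H=6^b\cdot2n$ and $T=(2\cdot6^K)^n$.

For part 2, let $G(E)=[\up^0,E]((\lambda x_2)\,x_1)$. The substitution laws give
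\[
G(E)\to^*(\lambda[\up^1]E)\,E\to_\beta[\up^0,E][\up^1]E=E\{\up^1,(\up^0,E)\}.
\]
We reduce $[\up^0]G^b(x_1)$ in this way from the inside out. This takes $b$ $\beta$-steps, and Lemma~\ref{lem:square} applies $b$ times.
\end{proof}

\section{Conclusion}

We have shown that the substitution laws of Abel and Pientka terminate under every strategy, also in the presence of abstraction over meta-variables. Their worst case is doubly exponential. For ordinary substitutions, and for the $\sigma$-calculus, it is $2^{\Theta(n^2)}$. The upper bounds rest on the fact that a binder crosses only linearly many closures at one level, and at most exponentially many at two.

Our results concern the laws read from left to right. They do not cover the extensionality laws, splitting a composed closure into two, or $\beta$-reduction of $\mlam$. It would also be interesting to know whether an explicit substitution version of the multi-level calculus of Boespflug and Pientka~\cite{BP} costs exactly one further exponential per level.

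\end{document}
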